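\documentclass[11pt]{article}
\usepackage{fullpage, amsmath, amssymb, amsthm}
\usepackage{times}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\para}[1]{\smallskip \noindent {\bf #1.}}
\newcommand{\bal}{\mathrm{balance}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\red}{\mbox{\sc red}}
\newcommand{\blue}{\mbox{\sc blue}}
\newcommand{\CC}{\mathcal{C}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Factor-Three Barrier for Fair Clustering with Two Colors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chierichetti, Kumar, Lattanzi, and Vassilvitskii gave a
$3$-approximation for $k$-center when every cluster must have equally
many red and blue points. The best published lower bound is the factor
$2$ inherited from ordinary $k$-center. We prove that it is NP-hard to
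tell whether such a clustering exists with radius $1$, around centers
that need not be data points, or whether every such clustering has
diameter at least $6$. The same holds for every rational balance, and
it survives a constant fraction of extra clusters and of discarded
points.

Hence no factor below $3$ is possible if centers come from the
surrounding metric space, if a few outliers are allowed, or if the
objective is the diameter. Each of these problems has a
$2$-approximation in the absence of colors. For perfect balance we
match the bound with a $3$-approximation that handles any number of
outliers, improving on a factor of $11$. The case with neither outliers
nor outside centers remains open.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When a clustering is used to assign students to schools or offers to
customers, the makeup of each cluster matters as well as its size.
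\citet{CKLV} modeled this concern by coloring the points red and blue
and asking that the two colors be balanced in every cluster. Their
algorithm cuts the input into small balanced pieces, called
\emph{fairlets}, and passes one representative of each piece to a
colorblind algorithm. For the $k$-center objective this gives a factor
of $3$ under perfect balance, and a factor of $4$ when the required
balance is $1/t'$ for an integer $t'$. They asked whether better
algorithms or stronger hardness results could be found.

Without colors the right factor is $2$ \citep{HN, Gonzalez}, and this
answer is very stable. It stays the same if centers may be placed
anywhere in the surrounding space, if some points may be discarded as
outliers, or if clusters are measured by diameter. Is the loss beyond
$2$ a weakness of the fairlet method, or does balancing two colors
make approximation harder?

There is a reason to suspect the method. Once the centers are known,
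the best perfectly balanced assignment can be found by a maximum flow
computation. So any further difficulty has to come from choosing the
centers, each of which brings just one linear constraint. We show that
this is nevertheless enough to move the threshold.

\para{Our contributions}
Our main result (Theorem~\ref{thm:main}) is a hardness gap between
radius $1$ and diameter $6$, with two colors and any fixed rational
balance. In detail, we:
\begin{itemize}
\item[(i)] Prove that fair clustering is NP-hard to approximate within
  $3-\epsilon$ in each of the three settings above: outside centers,
  outliers, and diameter;
\item[(ii)] Show that the gap persists if the algorithm may use
  $(1+\delta)k$ clusters, drop a $\delta$ fraction of the points, and
  lose a $\delta$ fraction of the balance, for an absolute constant
  $\delta>0$;
\item[(iii)] Deduce that the inequality behind the factor $4$ of the
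  fairlet algorithm cannot be improved by any polynomial time
  algorithm, unless $\mathrm{P}=\mathrm{NP}$; and
\item[(iv)] Show that $3$ is the exact threshold for perfectly
  balanced $k$-center with outliers, and that $2k-1$ clusters bring
  the factor back to $2$.
\end{itemize}
We do not settle the original formulation, in which every center is a
data point and every data point must be clustered. For perfect balance
its threshold still lies between $2$ and $3$. Our results show that an
algorithm that beats $3$ there must depend on both of these
conventions.

\para{Related work}
Balanced $k$-center was extended to many colors by \citet{RS},
\citet{Bercea}, and \citet{Bera}. \citet{Arutyunova} added outliers.
For two perfectly balanced colors they obtain a $4$-approximation when
only the surplus of the majority color is discarded, and an
$11$-approximation for an arbitrary number of outliers. Colorblind
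$k$-center with outliers has a $2$-approximation \citep{CGK}.

The closest lower bound is that of \citet{Bercea}, who show that fair
\emph{assignment} to prescribed centers is NP-hard to approximate below
$3$. That result does not let the algorithm choose its centers, and it
has no analogue for two perfectly balanced colors, where assignment is
easy. \citet{Bohm} show hardness of factor $2$ for finding fairlets
with three or more colors. \citet{Thejaswi} proves hardness of factor
$3$ for a different problem, also called fair $k$-center, which puts
quotas on the colors of the centers and leaves the clusters
unconstrained. We know of no published bound above $2$ for any of the
two-color problems considered here.

Our reduction passes through flows that use few arcs. Strong
multiplicative hardness is known for fixed-charge flows \citep{EKS},
but we need an additive gap of a particular kind, as explained in
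Section~\ref{sec:flows}. We obtain it from the set cover instances of
\citet{LY}. Our algorithm matches the fractional variables of an
extreme point to constraints, an idea due to \citet{LST}. Sparse
extreme points were also used for colorful $k$-center by \citet{BIPV}.

\section{Preliminaries}
\label{sec:prelim}

The input is a finite set $X$ of red and blue points in a metric space
with distance $d$. We write $\#\red(C)$ and $\#\blue(C)$ for the color
counts of $C \subseteq X$, and $[k]=\{1,\dots,k\}$. As in
\citet{CKLV}, the balance of a nonempty set $C$, written $\bal(C)$, is
its smaller color count divided by its larger one.

\begin{definition}[Fair center]
\label{def:problem}
In the \emph{$(t,k)$-fair center} problem with center set
$F \supseteq X$ and $z$ outliers, we choose at most $k$ disjoint
clusters, each of balance at least $t$, that contain all but at most
$z$ points of $X$. The goal is to minimize the largest radius
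$\min_{c \in F} \max_{x \in C} d(x,c)$ of a cluster $C$.
\end{definition}

The problem of \citet{CKLV} has $z=0$ and takes each center from its
own cluster. In the \emph{$(t,k)$-fair diameter} problem we have $z=0$
and minimize the largest value of $\diam(C)=\max_{x,y\in C} d(x,y)$.

\paragraph{Networks.}
A \emph{network} is a connected directed multigraph without loops,
with a positive integer capacity $q_a$ on each arc $a$ and an integer
supply $\beta(v)$ at each node $v$. The supplies sum to zero. A
\emph{pseudoflow} gives each arc an integer $f_a \in [0,q_a]$. Its
\emph{error} at $v$ is
\[
\Big|\,\beta(v)-\sum_{a \text{ leaves } v} f_a+\sum_{a \text{ enters } v} f_a\,\Big|,
\]
and its total error is the sum over all nodes. A \emph{flow} is a
pseudoflow with no error. An arc is \emph{idle} if $f_a=0$ and
\emph{saturated} if $f_a=q_a$.

\paragraph{Set cover.}
We use the reduction of \citet{LY} with constant parameters. We recall
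its proof in order to exhibit the degree bounds.

\begin{lemma}
\label{lem:cover}
There is an integer constant $\Delta$ for which the following is
NP-hard. We are given sets $S_1,\dots,S_m$ of size at most $\Delta$,
with every element in at least one and at most $\Delta$ of them, and an
integer $\kappa$ with $\kappa\le m\le\Delta\kappa$. We must distinguish
\emph{yes-instances}, which have a cover by $\kappa$ sets, from
\emph{no-instances}, in which every cover has more than $10\kappa$ sets.
\end{lemma}
\begin{proof}
A label cover instance has a regular bipartite graph with $n_0$
vertices on each side, alphabets $\Sigma$ and $\Sigma'$ for the two
sides, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge $e$. A labeling
satisfies $e$ if $\pi_e$ maps the left label to the right label. For
every fixed $\eta>0$, with constant degree and alphabets, it is NP-hard
to tell whether all edges or at most an $\eta$ fraction can be
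satisfied \citep{ALMSS, Raz}; see \citet[Section~16.4]{WS}. Fix
$\eta<1/12800$.

The elements are the pairs $(e,x)$ with $x\in\{0,1\}^{\Sigma'}$. A left
vertex $u$ and a label $a$ give the set
$\{(e,x): u\in e,\ x_{\pi_e(a)}=0\}$. A right vertex $v$ and a label
$a'$ give the set $\{(e,x): v\in e,\ x_{a'}=1\}$. With $\kappa=2n_0$,
the stated bounds hold for a constant $\Delta$, and a satisfying
labeling gives a cover by $\kappa$ sets.

Conversely, a cover by at most $20n_0$ sets gives each vertex a list
$\Lambda$ of labels. For each edge $e=uv$ the sets $\pi_e(\Lambda_u)$
and $\Lambda_v$ intersect, since otherwise $(e,x)$ is uncovered when
$x$ is the indicator of $\pi_e(\Lambda_u)$. Fewer than $n_0/4$ vertices
on each side have more than $80$ labels, so at least half of the edges
join two lists of size at most $80$. Random labels from the lists then
satisfy an expected fraction of at least $1/(2\cdot 80^2)>\eta$.
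\end{proof}

\section{Network flows and fair clustering}
\label{sec:flows}

We first turn an arbitrary network into a set $X_0$ of colored points,
in such a way that sending any amount of flow along an arc costs one
extra cluster.

For each arc $a$ we create four blocks of $q_a$ points: $T_a$ and $Z_a$
are red, and $Y_a$ and $H_a$ are blue. We call $Y_a\cup Z_a$ the
\emph{interior} of $a$. For each node $v$, the set $K_v$ consists of the
blocks $T_a$ of the arcs leaving $v$, the blocks $H_a$ of the arcs
entering $v$, and as few new points as are needed to make
\[
\#\red(K_v)-\#\blue(K_v)=\beta(v).
\]
The sets $K_v$ and the interiors partition $X_0$, so $X_0$ has equally
many points of each color.

Next we create a set $F_0$ of uncolored \emph{sites}: one for each set
$K_v$, and one for each of $T_a\cup Y_a$, $Y_a\cup Z_a$, and
$Z_a\cup H_a$. Each site is joined to the points of its set by edges of
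length $1$, and $d$ is the shortest path metric on $X_0\cup F_0$; see
Figure~\ref{fig:arc}. Distances within $X_0$ are even, so a distance
below $6$ is at most $4$.

\begin{figure}[h]
\[
\underset{\text{site of }K_v}{\circ}\;\text{---}\;
\underset{\text{red}}{\boxed{T_a}}\;\text{---}\circ\text{---}\;
\underset{\text{blue}}{\boxed{Y_a}}\;\text{---}\circ\text{---}\;
\underset{\text{red}}{\boxed{Z_a}}\;\text{---}\circ\text{---}\;
\underset{\text{blue}}{\boxed{H_a}}\;\text{---}\;
\underset{\text{site of }K_{v'}}{\circ}
\]
\caption{\small The points of an arc $a$ from $v$ to $v'$. Boxes are
blocks of $q_a$ points, circles are sites, and each line has length $1$.}
\label{fig:arc}
\end{figure}

\begin{lemma}
\label{lem:f2c}
Every flow gives a partition of $X_0$ into perfectly balanced clusters,
each within distance $1$ of a different site. It has one cluster for
each idle arc, two for each saturated arc, three for each other arc,
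and at most one for each node. It has none for a node of zero supply
whose arcs are all saturated.
\end{lemma}
\begin{proof}
For each arc $a$, group $f_a$ points of $T_a$ with $f_a$ points of
$Y_a$, and $f_a$ points of $Z_a$ with $f_a$ points of $H_a$. The rest of
the interior forms a third group. The rest of each $K_v$ forms one
group, which is balanced because the error at $v$ is zero. Discard the
empty groups. If $\beta(v)=0$ and all arcs at $v$ are saturated, then
the capacities into and out of $v$ are equal. In that case $K_v$ has no
new points, and the arcs use all of it.
\end{proof}

For the converse we need a weaker notion of a solution. A family $\CC$
of possibly overlapping subsets of $X_0$ \emph{supports} a matching of
red points to blue points if each matched pair lies in a member of $\CC$.

\begin{lemma}
\label{lem:c2f}
Let $\CC$ be a family of sets of diameter less than $6$ that supports a
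matching with $w$ unmatched points. Then there is a pseudoflow of total
error at most $w$ such that, for every set $E'$ of arcs,
\[
|\CC|\ \ge\ 2|E'|-\#\{\text{idle arcs in }E'\}-2w .
\]
\end{lemma}
\begin{proof}
Let $a$ be an arc from $v$ to $v'$. The points within distance $4$ of
$Y_a$ lie in $K_v\cup Y_a\cup Z_a\cup H_a$, and $Y_a$ and $H_a$ are
blue. So a point of $Y_a$ can only be matched into $Z_a$ or $K_v$.
Likewise, a point of $Z_a$ can only be matched into $Y_a$ or $K_{v'}$.
The sets $K_v$ of two different nodes are at distance at least $6$, and
so are the interiors of two different arcs.

Let $f_a$ be $q_a$ minus the number of pairs between $Y_a$ and $Z_a$.
Let $R_v$ consist of $K_v$, the blocks $Y_a$ of the arcs leaving $v$,
and the blocks $Z_a$ of the arcs entering $v$. The sets $R_v$ partition
$X_0$, and the only pairs that join two of them are pairs between some
$Y_a$ and $Z_a$. After these pairs are deleted, the red count of $R_v$
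minus its blue count is
\[
\beta(v)-\sum_{a\text{ leaves }v}f_a+\sum_{a\text{ enters }v}f_a .
\]
Each remaining point is unmatched or is matched inside $R_v$. Hence the
error at $v$ is at most the number of unmatched points in $R_v$, and
the total error is at most $w$.

All but at most $w$ arcs have a fully matched interior. The interior of
such an arc $a$ meets a member of $\CC$. If $f_a>0$, then one pair joins
$Y_a$ to $K_v$ and another joins $Z_a$ to $K_{v'}$. No member of $\CC$
contains both pairs, so the interior meets two members. Since no member
meets two interiors, these counts add up.
\end{proof}

The two lemmas charge the same amount for idle and for saturated arcs,
but only the first charges for nodes. This difference is the main
obstacle. A basic flow minimizing $\sum_a f_a/q_a$ has fewer partly
filled arcs than there are nodes. So the least number of non-idle arcs
can be approximated, in polynomial time, up to an additive term equal
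to the number of nodes. If Lemma~\ref{lem:f2c} spent a cluster on every
node, no gap would be left. We therefore need a network in which a good
flow saturates all the arcs at most of the nodes, while any flow that
can be found efficiently leaves many arcs partly filled.

\section{Hardness}
\label{sec:hard}

Our basic piece is a chain of stages of equal total capacity, where
stage $i$ is split into $i$ equal parallel arcs. A full chain needs no
clusters at its inner nodes. If a fraction $u$ of the capacity is
unused, then stage $i$ can have only $\lfloor iu\rfloor$ idle arcs,
rather than $iu$. We begin by showing that these rounding losses add up
to a fixed charge.

\subsection{Warmup: a single chain}

\begin{lemma}
\label{lem:floor}
Let $Q$ be a positive integer, $A=Q(Q+1)/2$, and $u\in[0,1]$. Then
$\sum_{i=1}^Q\lfloor iu\rfloor\le Au$. If $u\ge 1/Q$, then also
\[
\sum_{i=1}^Q\lfloor iu\rfloor\ \le\ Au+(Q+1)\Big(\frac u2-\frac14\Big).
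\]
\end{lemma}
\begin{proof}
The first bound follows by dropping the floors. For the second, write
$\{\cdot\}$ for the fractional part. Since $\lfloor yu\rfloor$ is
nonnegative and nondecreasing for $y\ge0$,
\[
\sum_{i=1}^Q\lfloor iu\rfloor\le\int_0^{Q+1}\lfloor yu\rfloor\,dy
= Au+\frac{(Q+1)u}{2}-\int_0^{Q+1}\{yu\}\,dy .
\]
The function $\{yu\}$ has period $1/u$ and integral $1/(2u)$ over a
period. As $(Q+1)u\ge1$, the interval contains
$\lfloor (Q+1)u\rfloor\ge (Q+1)u/2$ full periods. So the last integral
is at least $(Q+1)/4$.
\end{proof}

\subsection{The network}

Take an instance from Lemma~\ref{lem:cover}, with $n\le\Delta m$
elements, and fix the constants
\[
Q=11\Delta^2,\qquad A=Q(Q+1)/2,\qquad M=\Delta\cdot Q! .
\]
The network has the following parts.
\begin{itemize}
\item[(i)] A \emph{source} with supply $(m-\kappa)M$.
\item[(ii)] For each set $S_j$, a \emph{chain} with nodes
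  $v_{j,1},\dots,v_{j,Q}$. Write $v_{j,0}$ for the source. For
  $i\in[Q]$, \emph{stage} $i$ consists of $i$ parallel arcs of capacity
  $M/i$ from $v_{j,i-1}$ to $v_{j,i}$. The last node $v_{j,Q}$ has
  supply $-M$, and the $Q-1$ \emph{inner} nodes have supply $0$.
\item[(iii)] For each element $e$, a node with supply $M/\Delta$. It has
  an arc of capacity $M/\Delta$ to $v_{j,Q}$ whenever $e\in S_j$.
\item[(iv)] A \emph{reservoir} with supply $\kappa M-nM/\Delta$. It has
  an arc of capacity $M$ to each $v_{j,Q}$.
\end{itemize}
The supplies sum to zero, and each chain has $A$ arcs. Let $X_0$ and
$F_0$ be built from this network as in Section~\ref{sec:flows}, and set
\[
k=2Am-A\kappa+Q\kappa+10\Delta m .
\]

\begin{lemma}
\label{lem:yes}
For a yes-instance, $X_0$ has a partition into at most $k$ perfectly
balanced clusters, each within distance $1$ of a different site.
\end{lemma}
\begin{proof}
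Leave the chains of the $\kappa$ sets in the cover idle, and saturate
the other chains. Each element sends its supply to one set of the cover
that contains it. Each such set receives at most $M$ in this way, and
the reservoir tops it up to $M$. This is a flow, and we apply
Lemma~\ref{lem:f2c} to it.

A saturated chain uses $2A$ clusters for its arcs and none for its
inner nodes. An idle chain uses at most $A+Q$ for its arcs and inner
nodes together. There are at most $(\Delta+1)m$ other arcs and
$2+n+m\le(\Delta+3)m$ other nodes. The total is at most
$2A(m-\kappa)+(A+Q)\kappa+(4\Delta+6)m\le k$.
\end{proof}

\begin{lemma}
\label{lem:no}
For a no-instance, let $\CC$ be a family of subsets of $X_0$ of
diameter less than $6$ that supports a matching with $w$ unmatched
points. Then $|\CC|\ge k+m-4Aw$.
\end{lemma}
\begin{proof}
Take the pseudoflow of Lemma~\ref{lem:c2f}. Define $u_j\in[0,1]$ so
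that the first arc of chain $j$ carries $(1-u_j)M$. The error at the
source is at most $w$, which gives
\begin{equation}
\label{eq:sum}
\sum_{j=1}^m u_j\le\kappa+w/M\le\kappa+w .
\end{equation}
Call chain $j$ \emph{bad} if one of $v_{j,1},\dots,v_{j,Q}$ has nonzero
error, and call an element bad if its node has nonzero error. The other
chains and elements are \emph{good}. Errors are integers, so there are
at most $w$ bad chains and bad elements in all. In a good chain every
stage carries $(1-u_j)M$, and the remaining arcs into $v_{j,Q}$ carry
$u_jM$ in total.

Let $J$ be the set of good chains with $u_j\ge1/Q$. A good element sends
at least $M/\Delta^2\ge M/Q$ along one of its arcs, so it lies in a set
whose chain is bad or belongs to $J$. We thus get a cover by taking the
sets of $J$, the sets of the bad chains, and one set for each bad
element. Therefore
\begin{equation}
\label{eq:J}
|J|\ge10\kappa-w .
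\end{equation}

Stage $i$ of a good chain has at least $\lceil i(1-u_j)\rceil$ non-idle
arcs, and hence at most $\lfloor iu_j\rfloor$ idle ones. A bad chain has
at most $A$ idle arcs. By Lemma~\ref{lem:floor}, \eqref{eq:sum},
and~\eqref{eq:J}, the number of idle arcs in all the chains is at most
\begin{align*}
&Aw+\Big(A+\frac{Q+1}2\Big)(\kappa+w)-\frac{Q+1}4\,(10\kappa-w)\\
&\qquad=A\kappa-2(Q+1)\kappa+\Big(2A+\frac{3(Q+1)}4\Big)w
\ \le\ A\kappa-2Q\kappa+3Aw .
\end{align*}
Applying Lemma~\ref{lem:c2f} to the $Am$ arcs of the chains, we obtain
\[
|\CC|\ \ge\ 2Am-A\kappa+2Q\kappa-(3A+2)w\ \ge\ k+Q\kappa-10\Delta m-4Aw .
\]
Finally, $Q\kappa=11\Delta^2\kappa\ge11\Delta m$.
\end{proof}

\subsection{The gap and its consequences}

Replicating the points extends the two lemmas to every rational
balance. In the second case below, the condition on colors holds in
particular for every set of balance at least $(1-\delta)t$.

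\begin{theorem}
\label{thm:main}
There is a constant $\delta>0$ such that the following holds for every
rational $t\in(0,1]$ and every $\gamma\in(0,1]$. Given a metric on
$X\cup F_0$ with $\bal(X)=t$, and an integer $k$, it is NP-hard to
distinguish between two cases.
\begin{itemize}
\item[]\emph{Yes:} $X$ has a partition into at most $k$ clusters of
  balance $t$, each within distance $1$ of a different point of $F_0$.
\item[]\emph{No:} every collection of at most $(1+\delta)k$ disjoint
  sets $C\subseteq X$, each with $\diam(C)<6$ and
  $\#\blue(C)\ge(1-\delta)\,t\,\#\red(C)$, misses more than $\delta|X|$
  points of $X$.
\end{itemize}
This holds even if all distances within $X$ are even integers and
$k+|F_0|\le\delta|X|^\gamma$.
\end{theorem}
\begin{proof}
Let $N$ be the number of red points in $X_0$. Since $\Delta$, $Q$, and
$M$ are constants, there is a constant $c\ge1$ with $N,k\le cm$. Put
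$\delta=1/(25Ac)$.

Write $t=b/r$ and let $L$ be a positive integer. To form $X$, replace
each red point of $X_0$ by $Lr$ copies and each blue point by $Lb$
copies, all joined to the same sites as the original. Copies of
distinct points are at the same distance as their originals. A
polynomially large $L$ ensures that $k+|F_0|\le\delta|X|^\gamma$. For a
yes-instance of set cover, replicating the clusters of
Lemma~\ref{lem:yes} gives the first case.

For a no-instance, suppose that a collection as in the second case
misses at most $\delta|X|$ points. Give each red copy weight $1/(Lr)$
and each blue copy weight $1/(Lb)$, so that the copies of any point of
$X_0$ have total weight $1$. Since $|X|\le2LrN$, the collection contains
red weight at least $(1-2\delta)N$. In each of its sets the blue weight
is at least $1-\delta$ times the red weight. Pairing off weight inside
each set therefore gives a fractional red--blue matching on $X_0$ of
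value at least $(1-\delta)(1-2\delta)N\ge(1-3\delta)N$. The graph is
bipartite, so the pairs of positive weight contain an integral matching
that is at least as large. It leaves $w\le6\delta N$ points unmatched.

Replace each set of the collection by the set of its originals. The
resulting family supports this matching, and its members have diameter
less than $6$. Lemma~\ref{lem:no} gives
$(1+\delta)k\ge k+m-24A\delta N$. Thus $m\le\delta(1+24A)cm<m$, a
contradiction.
\end{proof}

\begin{corollary}
\label{cor:three}
For every rational $t\in(0,1]$ and all $\epsilon,\gamma\in(0,1]$, each
of the following is NP-hard to approximate within $3-\epsilon$:
\begin{itemize}
\item[(a)] $(t,k)$-fair center with a finite center set $F\supseteq X$
  and no outliers;
\item[(b)] $(t,k)$-fair center in $\ell_\infty$ of unbounded dimension,
  with arbitrary centers and no outliers;
\item[(c)] $(t,k)$-fair diameter;
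\item[(d)] $(t,k)$-fair center with $F=X$ and $z\le|X|^\gamma$ outliers,
  whether or not a center must belong to its own cluster.
\end{itemize}
\end{corollary}
\begin{proof}
For (a) and (c), take $F=X\cup F_0$. The first case of
Theorem~\ref{thm:main} gives radius at most $1$ and diameter at most
$2$. In the second case some cluster has diameter at least $6$, and
hence radius at least $3$ in any metric space containing $X$. For (b),
apply the isometric embedding $x\mapsto(d(x,y))_{y\in F}$.

For (d), color the sites red, take $X\cup F_0$ as the data, and allow
$z=|F_0|$ outliers. In the first case, add to each cluster its site and
discard one of its other red points. Discard the unused sites as well.
This keeps the balance, has radius $1$, and uses exactly $z$ outliers.
In the second case, suppose that a solution of radius less than $3$
exists. Deleting the sites from its clusters preserves
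$\#\blue(C)\ge t\,\#\red(C)$, and at most $z\le\delta|X|$ points of $X$
are missed. This contradicts the theorem.
\end{proof}

In (d) the outliers are exactly the surplus of the majority color, so
the bound applies to the one-sided model of \citet{Arutyunova}.
Allowing a constant additive violation $\lambda$ of the balance does
not help either. If $\#\blue(C)\ge t\,\#\red(C)-\lambda$, then
discarding at most $\lceil\lambda/t\rceil$ red points restores the
condition of the theorem. With $\gamma\le1/2$ and $|X|$ large, this
discards only $O(|X|^{1/2})\le\delta|X|$ points in all.

We now return to the original objective. Let $D^*$ be the optimal
$(t,k)$-fair diameter. For $t=1/t'$, the flow computation of
\citet{CKLV} finds fairlets that are stars with edges of length at most
$D^*$. Farthest-point traversal \citep{Gonzalez} then picks at most $k$
star centers so that every star center is within $D^*$ of one of them.
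The resulting radius is at most $2D^*$, which implies the factor $4$
because $D^*$ is at most twice the optimal radius. The bound $2D^*$ is
the best possible.

\begin{corollary}
\label{cor:four}
Fix a rational $t\in(0,1]$ and $\epsilon>0$. Unless
$\mathrm{P}=\mathrm{NP}$, no polynomial time algorithm always finds a
$(t,k)$-fair clustering of radius at most $(2-\epsilon)D^*$ around
centers in $X$.
\end{corollary}
\begin{proof}
In the first case of Theorem~\ref{thm:main} we have $D^*\le2$, so the
algorithm returns a radius below $4$. In the second case the radius is
at least $3$, and it is even, so it is at least $4$.
\end{proof}

\section{Algorithm}
\label{sec:algo}

We now show that parts (a) and (d) of Corollary~\ref{cor:three} are
tight for $t=1$, for any number $z$ of outliers. Let $F\supseteq X$ be
finite. By trying all distances, we may assume that we know the optimal
radius $\tau$.

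A \emph{candidate} is a nonempty, perfectly balanced subset of $X$ that
lies within distance $\tau$ of some point of $F$. For $p\in X$, let
$N(p)$ be the set of all $v\in X$ such that some point of $F$ is within
$\tau$ of both $p$ and $v$. Every candidate containing $p$ is a subset
of $N(p)$. Let $\sigma(v)=1$ for red $v$ and $\sigma(v)=-1$ for blue
$v$, and extend $\sigma$ additively to sets.

The algorithm builds a list of \emph{pivots} $p_1,\dots,p_s$. Its linear
program has a variable $x_C\ge0$ for each candidate $C$, a variable
$g_{iv}\ge0$ for the part of $v$ given to pivot $i\in[s]$, and a
variable $g_{0v}\ge0$ for the part of $v$ that is discarded. We fix
$g_{iv}=0$ when $i\in[s]$ and $v\notin N(p_i)$. The program minimizes
$\sum_C x_C$ subject to
\[
\sum_{C\ni v}x_C+\sum_{i=0}^s g_{iv}=1\quad(v\in X),\qquad
\sum_v g_{0v}\le z,\qquad
\sum_v\sigma(v)g_{iv}=0\quad(i\in[s]).
\]
Separation for the dual asks for a candidate of maximum weight. This is
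easy: for each $c\in F$ and each $j$, take the $j$ heaviest points of
each color within $\tau$ of $c$. So an optimal extreme point can be
found in polynomial time by the ellipsoid method \citep{GLS}.

We start with no pivots and compute an optimal extreme point. If some
point $p$ has $g_{ip}=0$ for all $i\in\{0,\dots,s\}$, we append $p$ to
the list and solve the new program. Otherwise we stop.

\begin{lemma}
\label{lem:budget}
Each program is feasible, and its optimum satisfies
$s+\sum_Cx_C\le k$.
\end{lemma}
\begin{proof}
For $s=0$, use the optimal clustering. When $p$ is appended we have
$\sum_{C\ni p}x_C=1$. Set $g_{s+1,v}=\sum_{C\supseteq\{p,v\}}x_C$, and
then set $x_C=0$ for every $C\ni p$. This is feasible for the new
program, and its value is smaller by $1$.
\end{proof}

In particular, at most $k$ pivots are added. When the algorithm stops,
we can partition $X$ into $V_0,\dots,V_s$ so that $g_{iv}>0$ for all
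$v\in V_i$. Let $\mathcal S$ be the set of candidates with $x_C>0$.

\begin{lemma}
\label{lem:inject}
There is an injection $\iota:\mathcal S\to\{0,\dots,s\}$ with
$C\cap V_{\iota(C)}\ne\varnothing$ for every $C\in\mathcal S$.
\end{lemma}
\begin{proof}
For $C\in\mathcal S$ let
$a_C=(|C\cap V_0|,\sigma(C\cap V_1),\dots,\sigma(C\cap V_s))$. Suppose
that $\sum_C\lambda_Ca_C=0$ with $\lambda\ne0$. Add $\theta\lambda_C$ to
each $x_C$, and subtract $\theta\sum_{C\ni v}\lambda_C$ from $g_{iv}$
for each $i$ and each $v\in V_i$. This preserves the left side of every
constraint and changes only positive variables. It is therefore
feasible for small $\theta$ of either sign, which is impossible at an
extreme point.

So the vectors $a_C$ are linearly independent, and the matrix with
these columns has a nonzero minor of order $|\mathcal S|$. A nonzero
term in the expansion of this minor gives $\iota$.
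\end{proof}

\begin{theorem}
\label{thm:algo}
The $(1,k)$-fair center problem with a finite center set and $z$
outliers has a polynomial time $3$-approximation. If $2k-1$ clusters
may be used, then radius at most twice the optimum for $k$ clusters can
be achieved in polynomial time.
\end{theorem}
\begin{proof}
Find $\iota$ by bipartite matching. If $\iota(C)=i\ge1$, pick
$v\in C\cap V_i\subseteq N(p_i)$ and open a center within $\tau$ of both
$p_i$ and $v$. Every point of $N(p_i)$ is within $2\tau$ of $p_i$, and
every point of $C$ is within $2\tau$ of $v$. So this center is within
$3\tau$ of all of $N(p_i)\cup C$. Give it the mass $g_i$, together with
mass $x_C$ from each point of $C$. If $i\in[s]$ is not in the image of
$\iota$, open $p_i$ and give it the mass $g_i$. If $\iota(C)=0$, open a
separate center within $\tau$ of $C$ and give it the mass $x_C$ from
each point of $C$. In this last case $s\le k-1$ by
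Lemma~\ref{lem:budget}, so at most $k$ centers are opened.

Each center receives equal red and blue mass, and the total is at least
$|X|-z$. This is a fractional flow of value at least $(|X|-z)/2$ from
the red points through the centers to the blue points, with unit
capacity at each point. An integral maximum flow on the same arcs gives
perfectly balanced clusters of radius at most $3\tau$ with at most $z$
outliers.

For the second claim, open every pivot and a separate center for each
$C\in\mathcal S$, and round in the same way. The radius is at most
$2\tau$. If $\mathcal S$ is empty we use $s\le k$ centers, and otherwise
we use at most $s+(s+1)\le2k-1$.
\end{proof}

\section{Conclusions}
\label{sec:conc}

We have shown that balancing two colors already makes clustering harder
to approximate. For perfectly balanced $k$-center with outliers, or with
a finite set of outside centers, the threshold rises from $2$ to exactly
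$3$. For the diameter objective with balance $1/t'$, it lies between our
lower bound of $3$ and the factor $4$ given by fairlets.

The main remaining question is whether $3$ is also optimal when $F=X$
and $z=0$. Our construction does not carry over to that case. An unused
site would then have to be within distance $1$ of an open center, which
could serve all the points of that site at radius $2$. It would also be
interesting to know how many clusters, between $(1+\delta)k$ and $2k-1$,
are needed to recover the factor $2$.

\end{document}
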